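\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\title{Consistency of Dependency Networks\\ from a Minimum-Ratio Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dependency network learns one conditional distribution table per
variable and defines its model distribution implicitly, through
pseudo-Gibbs sampling. \citet{TA26} showed that, under penalized
learning, this distribution converges almost surely to the true one.
Their argument passes through the full conditional divergence, and other
known arguments pass through the perturbation theory of Markov chains.
This paper proves the theorem, under the same hypotheses, from two
elementary inequalities. The first shows that the smallest ratio of a
learned table entry to its empirical counterpart tends to one. The second
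transfers this to the joint distribution by evaluating the stationarity
equation at a single state. The proof uses no ergodic, uniqueness or
perturbation theorem. It also covers sequential scan and clamped
sampling, and it gives a rate.
\end{abstract}

\noindent\textbf{Keywords:} Dependency networks, Pseudo-Gibbs sampling,
Consistency, Stationary distribution, Minimum principle

\section{Introduction}
The aim of this paper is to give a short, self-contained proof that a
learned dependency network recovers the distribution of its training
data.

A dependency network \citep{H00} estimates the conditional distribution
of each variable given the others, and generates samples by repeatedly
redrawing one variable from its estimate. The estimates need not be the
conditionals of any joint distribution, so the model distribution $\pi$
is known only through a stationarity equation. The difficulty is to pass
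from accuracy at each node to accuracy of $\pi$.

The theory of \citet{TA26} culminates in their Theorem~6, which states
that $\pi$ converges almost surely to the true distribution $p^*$. They
derive it from their Theorems~2--5, which show that the empirical
distribution and $\pi$ become close in \emph{full conditional
divergence}. A last step, from the conditionals of $\pi$ to $\pi$ itself,
is asserted without proof; it can be supplied by the formula of
\citet{Brook64}. An older route compares the learned chain with the Gibbs
sampler of $p^*$ and applies a perturbation theorem \citep{H00,Alain15}.

We use neither the conditionals of $\pi$ nor a second chain. Instead we
follow two numbers. With $p$ the empirical distribution and $\theta_i$
the learned tables, they are
\[
a=\min_{i,x}\frac{\theta_i(x_i\mid x_{-i})}{p(x_i\mid x_{-i})},
\qquad
m=\min_x\frac{\pi(x)}{p(x)}.
\]
Our contributions are these:
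\begin{enumerate}
\item We show, from stationarity at one state, that $a$ close to $1$
forces $m$ close to $1$ (Section~\ref{sec:stationary}).
\item We show that learning forces $a\to1$. This completes the proof of
the convergence theorem and adds a rate (Section~\ref{sec:learning}).
\item We observe that the same proof applies to every conditional query
(Section~\ref{sec:inference}).
\end{enumerate}
The convergence theorem belongs to Takabatake and Akaho, and examining a
smallest ratio is a classical device. What we offer is the shorter proof.

Section~\ref{sec:network} sets up the model, and
Sections~\ref{sec:stationary}--\ref{sec:inference} state the results.
Section~\ref{sec:related} compares the proof with earlier ones, and
Section~\ref{sec:conclusion} sums up. The theorems are proved in the
Appendix.

\section{Dependency Network}\label{sec:network}
Our notation follows \citet{TA26}. The variables $X=(X_0,\dots,X_{n-1})$
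take finitely many values, and $X_{-i}$ is $X$ with $X_i$ removed.
Distributions are row vectors, and inequalities between vectors or
matrices are entrywise. We write
$\langle f\rangle_p=\sum_{x:\,p(x)>0}p(x)f(x)$ and
$KL(p\|q)=\langle\log(p/q)\rangle_p$, with natural logarithms. A
distribution is \emph{positive} if all its entries are.

\subsection{Node}
Node $i$ holds a function $Y_i$ of $X_{-i}$, its \emph{information
source}, and a conditional distribution table $\theta_i(X_i\mid Y_i)$. We
abbreviate $\theta_i(x_i\mid Y_i(x_{-i}))$ to $\theta_i(x_i\mid x_{-i})$.
A one-to-one source is called \emph{lossless} and is denoted by
$Y_i^{ll}$. Every conditional distribution of $X_i$ given $X_{-i}$ is a
table for such a source.

\subsection{Pseudo-Gibbs Sampling}
An update of node $i$ redraws $X_i$ from $\theta_i$ and keeps $X_{-i}$.
Its transition matrix $K_i$ acts by
\begin{equation}\label{eq:update}
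(qK_i)(x)=q(x_{-i})\,\theta_i(x_i\mid x_{-i}).
\end{equation}
We call the transition matrix of $n$ consecutive updates a \emph{sweep}.
\begin{description}
\item[Random scan:] Node $i$ is chosen with a fixed probability $c_i>0$.
The model distribution is a stationary distribution of $K=\sum_ic_iK_i$,
and hence of the sweep $K^n$. We put $\gamma=\prod_ic_i$.
\item[Sequential scan:] The nodes are updated cyclically. The model
distribution is $\frac1n\sum_j\pi^j$, where $\pi^j$ is stationary for the
sweep $K_jK_{j+1}\cdots K_{j+n-1}$, with indices modulo $n$. We put
$\gamma=1$.
\end{description}
\citet{TA26} assume ergodicity and prove convergence for random scan. We
do not need ergodicity for convergence: if there are several stationary
distributions, any of them may be taken.

\section{Stationary Distribution of Pseudo-Gibbs Sampling}
\label{sec:stationary}
\subsection{The Minimum-Ratio Bound}
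Subtract from $\pi$ the largest multiple $mp$ that leaves a non-negative
remainder. The remainder has mass $1-m$ and vanishes at some state $z$.
A sweep carries a definite fraction of the remainder to $z$. Since
$\pi(z)$ does not change, this gain must be paid for by what $mp$ loses at
$z$, and that loss is small when the tables are accurate. So the
remainder is small.

\begin{theorem}\label{thm:ratio}
Let $p$ be a positive distribution, $\mu=\min_xp(x)$, and $0<a\le1$.
Suppose that
\begin{equation}\label{eq:a}
\theta_i(x_i\mid x_{-i})\ge a\,p(x_i\mid x_{-i})
\quad\text{for all $i$ and $x$}.
\end{equation}
Then, for either scan, every model distribution $\pi$ satisfies
\[
\max_x|\pi(x)-p(x)|\le\frac{a^{-n}-1}{\gamma\mu^n}.
\]
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{The FC-Limit}
Let $E(\theta_i)$ be the set of distributions of the form
$q(X_{-i})\theta_i(X_i\mid X_{-i})$. \citet{TA26} measure the error of a
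table by
\begin{equation}\label{eq:KLE}
KL(p\|E(\theta_i))=\min_{q\in E(\theta_i)}KL(p\|q)
=\left\langle\log\frac{p(X_i\mid X_{-i})}
{\theta_i(X_i\mid X_{-i})}\right\rangle_p .
\end{equation}
The second equality holds because $KL(p\|q)$ is the last expression plus
$KL(p(X_{-i})\|q(X_{-i}))$, whose minimum is $0$. Their full conditional
divergence is
\[
FC(p\|\pi)=\sum_ic_i\left\langle\log\frac{p(X_i\mid X_{-i})}
{\pi(X_i\mid X_{-i})}\right\rangle_p ,
\]
and their counterpart of Theorem~\ref{thm:ratio} is the following
\emph{FC-limit}.

\begin{theorem}[{\citealp[Theorem~3]{TA26}}]\label{thm:FC}
If the random scan chain is irreducible with stationary distribution
$\pi$, then every distribution $p$ satisfies
$FC(p\|\pi)\le\sum_ic_iKL(p\|E(\theta_i))$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

Nothing below uses Theorem~\ref{thm:FC}. We include it for its
independent interest, with a condensed form of their convexity argument.

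\section{Learning}\label{sec:learning}
\subsection{Cost Function}
Let $p^D(N)$ be the empirical distribution of the first $N$ training
samples. A table for the source $Y_i$ has $k_i=|Y_i|(|X_i|-1)$ free
parameters, where $|\cdot|$ counts possible values. Given a real-valued
penalty $R$, the cost of the source is
\begin{equation}\label{eq:cost}
cost_i(Y_i)=\min_{\theta_i}KL(p^D(N)\|E(\theta_i))+R(k_i,N),
\end{equation}
where $\theta_i$ ranges over the tables for $Y_i$.

Structure learning returns a source $Y_i(N)$, with $k_i(N)$ parameters,
that costs no more than any member of a candidate set $Cand_i(N)$. This
holds for a minimizer over that set, and it is also the stopping rule of
the greedy algorithm of \citet{TA26}. Parameter learning returns a table
$\theta_i(N)$ attaining the minimum in Eq.~\eqref{eq:cost} for $Y_i(N)$.
Let $\pi(N)$ be a model distribution of these tables.

\subsection{Convergence to the True Distribution}
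We now state the main theorem. Its five conditions are those of the
original.

\begin{theorem}[{\citealp[Theorem~6]{TA26}}]\label{thm:main}
Assume that, for every node $i$ and every state $x$,
\begin{enumerate}
\item $Cand_i(N)$ contains $Y_i^{ll}$ once $N$ is large enough;
\item $R(k_i(N),N)\ge0$;
\item $R(k_i^{ll},N)\to0$, where $k_i^{ll}$ is the parameter count of
$Y_i^{ll}$;
\item $p^D(N)(x)\to p^*(x)$ almost surely;
\item $p^*(x)>0$.
\end{enumerate}
Then, for either scan, almost surely $\pi(N)(x)\to p^*(x)$ for every $x$.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

Put $r_N=\max_iR(k_i^{ll},N)$. The proof shows that Eq.~\eqref{eq:a}
holds for $p=p^D(N)$ with $1-a=O(\sqrt{r_N})$. Theorem~\ref{thm:ratio}
therefore also gives
\[
\max_x|\pi(N)(x)-p^D(N)(x)|=O(\sqrt{r_N})\quad\text{a.s.}
\]
For the MDL penalty $R(k,N)=k\log N/(2N)$, this is
$O(\sqrt{(\log N)/N})$. The implied constant grows very quickly with $n$,
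so this is a statement about a fixed network.

\section{Inference by Conditional Pseudo-Gibbs Sampling}
\label{sec:inference}
To answer a query, one clamps a proper subset $X_C$ of the variables to a
value $x_C$ and scans only the remaining variables $X_{\bar C}$
\citep{H00}. This is a dependency network with $n-|C|$ nodes.

For $i\in\bar C$, the full conditional of $X_i$ under
$p(X_{\bar C}\mid x_C)$ is $p(X_i\mid X_{-i})$ with $X_C=x_C$. Hence
Eq.~\eqref{eq:a} holds for the clamped network with the same $a$.
Moreover, every entry of $p(X_{\bar C}\mid x_C)$ is at least $\mu$. Under
the conditions of Theorem~\ref{thm:main}, its proof gives $a\to1$ and
$\mu\to\min_xp^*(x)>0$ for $p=p^D(N)$. Applying Theorem~\ref{thm:ratio}
to the clamped network, we find that its model distribution converges
almost surely to $p^*(X_{\bar C}\mid x_C)$, for every query.

\section{Related Work}\label{sec:related}
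The FC-limit already appears in \citet{TA21}, and \citet{TA26} use it to
obtain Theorem~\ref{thm:main}. We keep one step of their proof, the
comparison with the lossless source in Eq.~\eqref{eq:lossless}. We
dispense with the FC-limit, the formula for the optimal table, and the
recovery of a joint distribution from its conditionals.

\citet{H00} treated the learned chain as a perturbation of an exact Gibbs
sampler. \citet{Bengio13} argued in this way for denoising auto-encoders,
and \citet{Bengio14} and \citet[Proposition~9]{Alain15} concluded that
consistent tables give a consistent dependency network. These results
assume that the tables converge, so on this route a step like
Eq.~\eqref{eq:phi} is still required. The route also needs the ergodicity
of the exact sampler and the stability of its stationary distribution,
for which \citet{Alain15} cite \citet{Schweitzer68}. For random scan,
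\citet[Theorem~3.2]{LSZ26} bound $KL(\pi\|p)$ by the errors of the tables.
Their dependence on $n$ can be far better than ours, but the passage from
conditionals to the joint distribution is supplied by an entropy
factorization inequality, which they assume.

The tools behind Theorem~\ref{thm:ratio} are old. A uniform lower bound
on transition probabilities is Doeblin's condition, $1-m$ is the
separation distance of \citet{AD87}, and examining an extremal state is a
textbook way to prove that a stationary distribution is unique
\citep[Section~1.5]{LP17}. The closest general bounds are those of
\citet{Seneta88}, \citet{Mitrophanov05} and \citet{JMMD15}, which combine
a contraction estimate for one chain with a bound on its distance from a
second chain. \citet{OCinneide93} treats entrywise relative errors. We
claim no improvement on these bounds. The one-sided hypothesis in
Eq.~\eqref{eq:a} lets the single line of Eq.~\eqref{eq:key} take their
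place.

Finally, there is a short folklore argument. One shows that the tables
converge, extracts a convergent subsequence of $\pi(N)$, checks that its
limit is stationary for the Gibbs sampler of $p^*$, and proves that this
sampler has only one stationary distribution. That last step is exactly
the case $a=1$ of Theorem~\ref{thm:ratio}. The proof below takes the same
lines for general $a$ as for $a=1$, which makes the subsequence and the
limiting chain unnecessary.

\section{Conclusion}\label{sec:conclusion}
The consistency of a learned dependency network follows from two
inequalities,
\[
\mu\,(a-1-\log a)\le r_N
\qquad\text{and}\qquad
\gamma\mu^n(1-m)\le a^{-n}-1 .
\]
The first keeps one term of the cost, and the second keeps one coordinate
of the stationarity equation. Together they give
$r_N\to0\Rightarrow a\to1\Rightarrow m\to1$, for either scan and for
every conditional query.

\appendix
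\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:ratio}}
The claimed bound is preserved by averaging, so we may assume that
$\pi Q=\pi$ for a sweep $Q$. We have
\[
pQ\ge a^np,\qquad Q(x,z)\ge\gamma(a\mu)^n\quad\text{for all }x,z.
\]
The first inequality holds because $pK_i\ge ap$ for each $i$, by
Eqs.~\eqref{eq:update} and~\eqref{eq:a}. For the second, the sweep visits
every node once with probability at least $\gamma$, and the visit to node
$i$ sets $X_i=z_i$ with probability at least $a\mu$, since all full
conditional probabilities of $p$ are at least $\mu$.

Let $m=\min_x\pi(x)/p(x)$ be attained at $z$. Then $\nu=\pi-mp$ is
non-negative with total mass $1-m$, and $mp(z)=\pi(z)$. Therefore
\begin{equation}\label{eq:key}
\pi(z)=m\,(pQ)(z)+(\nu Q)(z)
\ge a^n\bigl(\pi(z)+(1-m)\gamma\mu^n\bigr).
\end{equation}
As $\pi(z)\le1$, this gives $1-m\le(a^{-n}-1)/(\gamma\mu^n)$. Finally,
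$\pi-p=\nu-(1-m)p$ is a difference of two vectors with entries in
$[0,1-m]$, so $|\pi(x)-p(x)|\le1-m$ for every $x$. \qed

\subsection*{Proof of Theorem~\ref{thm:FC}}
Irreducibility makes $\pi$ positive, so $FC(p\|\pi)$ is finite. Put
$\sigma_i(x)=\theta_i(x_i\mid x_{-i})/\pi(x_i\mid x_{-i})$. Dividing
$(\pi K)(x)=\pi(x)$ by $\pi(x)$ gives $\sum_ic_i\sigma_i(x)=1$, whence
\[
\sum_ic_iKL(p\|E(\theta_i))-FC(p\|\pi)
=\sum_ic_i\langle-\log\sigma_i\rangle_p
\ge\sum_ic_i\langle1-\sigma_i\rangle_p=0 .
\]
\qed

\subsection*{Proof of Theorem~\ref{thm:main}}
Fix a sample sequence along which $p^D(N)\to p^*$; by Condition~4, almost
every sequence qualifies. Write $p=p^D(N)$, $\theta_i=\theta_i(N)$ and
$\mu=\min_xp(x)$. By Condition~5, $\mu$ has a positive limit. Let $N$ be
so large that $\mu>0$ and Condition~1 applies.

The lossless source admits the table $p(X_i\mid X_{-i})$, for which
Eq.~\eqref{eq:KLE} is zero. Conditions~1 and~2 thus give
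\begin{equation}\label{eq:lossless}
KL(p\|E(\theta_i))\le cost_i(Y_i(N))\le cost_i(Y_i^{ll})\le r_N,
\end{equation}
where $r_N=\max_iR(k_i^{ll},N)\to0$ by Condition~3.

Put $\rho_i(x)=\theta_i(x_i\mid x_{-i})/p(x_i\mid x_{-i})$ and
$a=\min_{i,x}\rho_i(x)$, so that Eq.~\eqref{eq:a} holds. We have $a>0$
because the divergences in Eq.~\eqref{eq:lossless} are finite, and
$a\le1$ because
$\langle\rho_i\rangle_p=\sum_xp(x_{-i})\theta_i(x_i\mid x_{-i})=1$. Take
a node $i$ at which $a$ is attained. Since $t-1-\log t\ge0$ for all
$t>0$,
\begin{equation}\label{eq:phi}
r_N\ge\langle-\log\rho_i\rangle_p
=\langle\rho_i-1-\log\rho_i\rangle_p
\ge\mu\,(a-1-\log a)\ge\frac{\mu}{2}(1-a)^2,
\end{equation}
where the last step uses $-\log a=\sum_{j\ge1}(1-a)^j/j$. Hence $a\to1$.
Theorem~\ref{thm:ratio} now gives $\pi(N)-p^D(N)\to0$, and so
$\pi(N)\to p^*$. \qed

\end{document}
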